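\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{res}{Result}
\newtheorem{rk}{Remark}

\title{Ising Models with Hidden Markov Structure:\\ A Short Proof of the Sharp Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Herrera, Rozikov and Velasco studied a hidden and an observed Ising layer on a Cayley tree of order $k\geq 2$. For a constant emission term, they found three translation-invariant splitting Gibbs measures at low temperature. We derive their theorem from one product of $2\times2$ matrices and the intermediate value theorem.

The same matrix formula makes the theorem sharp. At and above the critical temperature the splitting Gibbs measure is unique, so the two critical parameter values must be removed from the non-uniqueness region in the original statement. Below the critical temperature there are exactly three translation-invariant splitting Gibbs measures, which confirms the conjecture of those authors.
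\end{abstract}

\section{Introduction}

Spin systems on trees are a common testing ground for statistical physics and probabilistic inference, since their marginals obey exact recursions. The description of tree-indexed Markov chains, or splitting Gibbs measures (SGMs), by such recursions goes back to Preston, Spitzer and Zachary (see \cite{Pr}, \cite{Sp}, \cite{Za} and \cite[Chapter 12]{Ge}).

Herrera, Rozikov and Velasco \cite{HRV} applied this method to a model with a hidden and an observed spin at each vertex of a Cayley tree of order $k\geq2$. Let $J$ be the coupling and $\beta$ the inverse temperature, and put
$$\theta=e^{2\beta J},\qquad \theta_c=\frac{k+1}{k-1}.$$
Their main result \cite[Theorem 2]{HRV} concerns a constant emission term. It asserts that there is at least one SGM for $\theta\in(\theta_c^{-1},\theta_c)$, and at least three for $\theta\in(0,\theta_c^{-1}]\cup[\theta_c,\infty)$. The proof restricts a rational map of $\mathbb R^3_+$ to three invariant lines. The resulting scalar equation is treated, as in \cite{HOR}, by Descartes' rule of signs, a stability computation and convergence of iterates. The absence of fixed points off these lines is left as a conjecture.

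In this paper we give a proof that needs none of these steps. We keep the boundary weights as $2\times2$ matrices, so that summing over a vertex is the map $z\mapsto AzB$, with one factor for each layer. A matrix with equal columns then leads to a single equation, linear in $\theta$. The complete argument consists of Theorem \ref{comp} and Subsection \ref{exist}.

One correction to the statement is necessary: \emph{it is false at $\theta=\theta_c^{\pm1}$}. The argument in \cite{HRV} gives three solutions only under strict inequalities, and we show that at these two points there is just one SGM, even without assuming translation invariance. For every other $\theta$ we prove the assertion in full. We also prove the conjecture.

There is a second route to the theorem, through the classical Ising model, because a constant emission term decouples the layers in the Hamiltonian. It rests on the analysis of the map $h\mapsto k\operatorname{artanh}(\tanh(\beta J)\tanh h)$ (see \cite[Section 12.2]{Ge} or the summary in \cite[Lemma 2.6]{CLRY}). For existence alone that route is also short, and our gain is that the threshold comes from counting the terms of two sums, with no differentiation. The gain is larger for the sharp statement. The boundary weights need not factor over the layers, so the classical route requires the Ising uniqueness theorem, for both signs of the coupling, and a passage from the two layers to their joint law. Moreover, the one-layer results do not exclude additional translation-invariant SGMs with correlated layers. Here uniqueness and the exact count each come from one inequality for $AzB$. Kolmogorov's extension theorem is the only result from probability that we use.

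Several ingredients have earlier sources. K\"ulske, Rozikov and Khakimov solved the scalar equation of the Potts model for $\theta$ in order to locate its critical temperatures; our function $\psi$ is the two-state case of \cite[(3.16)]{KRK}. Estimate (\ref{contr}) is an elementary form of Birkhoff's idea that positive matrices contract ratios \cite{Bi}. Proving uniqueness by bounding ratios along the tree is standard for the Ising model (e.g., \cite{PP}). The sign argument in Subsection \ref{count} extends to two layers the familiar fact that the antiferromagnetic Ising recursion has only one fixed point.

Section 2 defines the model, and Section 3 puts the compatibility condition in matrix form. Section 4 constructs and counts the measures. Section 5 states the consequence for prediction of hidden spins.

\section{Preliminaries}

{\bf Cayley tree.} Let $\Gamma^k=(V,L)$ be the infinite tree with all degrees equal to $k+1$, rooted at $x^0$. We write $W_n$ and $V_n$ for the sphere and the ball of radius $n$ about $x^0$, and $L_n$ for the set of edges inside $V_n$. For $x\in W_n$, let $S(x)$ be the set of its neighbors in $W_{n+1}$. Thus $|S(x^0)|=k+1$, and $|S(x)|=k$ for $x\neq x^0$.

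\medskip
\noindent{\bf The model.} Each vertex carries a hidden spin $s(x)$ and an observed spin $\sigma(x)$, both in $I=\{-1,1\}$. The Hamiltonian of \cite{HRV} in the volume $V_n$ is
\begin{equation}\label{Ha}
H_n(s,\sigma)=-J\sum_{\langle x,y\rangle\in L_n}\bigl(s(x)s(y)-\sigma(x)\sigma(y)\bigr)-\sum_{x\in V_n}p(\sigma(x)\,|\,s(x)),
\end{equation}
where $J\in\mathbb R$ and the emission term $p$ is a real function on $I\times I$. The hypothesis written $a=b=c=1$ in \cite{HRV} means that $p$ is constant.

Rows and columns of matrices are indexed by $-1,1$, in this order. The Boltzmann factor of an edge with spin pairs $(\epsilon,\delta)$ and $(\epsilon',\delta')$ at its ends is
\begin{equation}\label{AB}
e^{\beta J(\epsilon\epsilon'-\delta\delta')}=\theta^{-1}A(\epsilon,\epsilon')B(\delta',\delta),\qquad
A=\begin{pmatrix}\theta&1\\1&\theta\end{pmatrix},\quad
B=\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}.
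\end{equation}

\section{The compatibility of measures}

Attach to each $x\neq x^0$ a $2\times2$ matrix $z_x$ with positive entries, the exponentials of the boundary fields. For $n\geq1$ consider the probability distribution
\begin{equation}\label{mun}
\mu_n(s,\sigma)=Z_n^{-1}e^{-\beta H_n(s,\sigma)}\prod_{x\in W_n}z_x(s(x),\sigma(x)),\qquad s,\sigma\in I^{V_n}.
\end{equation}

\begin{defn}
The distributions (\ref{mun}) are compatible if $\mu_n$ is the marginal of $\mu_{n+1}$ for every $n\geq1$. Their Kolmogorov extension to $I^V\times I^V$ is then called an SGM. As in \cite{HRV}, an SGM is called translation-invariant if $z_x$ can be chosen independent of $x$.
\end{defn}

Including $n=0$ gives the same measures, since a weight $z_{x^0}$ can always be chosen to make $\mu_0$ the marginal of $\mu_1$.

\begin{thm}\label{comp}
Put $\hat z_y(\epsilon,\delta)=e^{\beta p(\delta|\epsilon)}z_y(\epsilon,\delta)$. The distributions (\ref{mun}) are compatible if and only if for each $x\neq x^0$ there is $C_x>0$ such that
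\begin{equation}\label{rec}
z_x(\epsilon,\delta)=C_x\prod_{y\in S(x)}(A\hat z_yB)(\epsilon,\delta),\qquad \epsilon,\delta\in I.
\end{equation}
\end{thm}

\begin{proof}
Sum $\mu_{n+1}$ over the spins in $W_{n+1}$. By (\ref{AB}), the result is (\ref{mun}), up to normalization, with each $z_x$ replaced by the product in (\ref{rec}). Two families $z,z'$ give the same distribution (\ref{mun}) exactly when
$$\prod_{x\in W_n}\frac{z_x(s(x),\sigma(x))}{z'_x(s(x),\sigma(x))}$$
is constant. The factors depend on separate variables, so this happens exactly when each factor is constant.
\end{proof}

This is the matrix form of \cite[Theorem 1]{HRV}, where $C_x$ is eliminated by dividing by the $(-1,-1)$ entry.

\section{Translation-invariant Gibbs measures}

From now on $k\geq2$ and $p$ is constant, so we may replace $\hat z_y$ by $z_y$ in (\ref{rec}). Exchanging $s$ and $\sigma$ replaces $\theta$ by $\theta^{-1}$ and transposes each $z_x$. It therefore preserves the number of SGMs and the number of translation-invariant ones, and it suffices to treat $\theta\geq1$.

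\subsection{Case: $\theta\geq 1$. Construction of the measures}\label{exist}

For $t>0$ take
\begin{equation}\label{zt}
z=\begin{pmatrix}1&1\\ t^k&t^k\end{pmatrix},\qquad\text{so that}\qquad
AzB=(1+\theta)\begin{pmatrix}\theta+t^k&\theta+t^k\\ 1+\theta t^k&1+\theta t^k\end{pmatrix}.
\end{equation}
Then $z_x\equiv z$ satisfies (\ref{rec}) if and only if $1+\theta t^k=t(\theta+t^k)$, that is, $\theta(t^k-t)=t^{k+1}-1$. This means that
\begin{equation}\label{psi}
t=1\qquad\text{or}\qquad \theta=\psi(t):=\frac{1+t+\dots+t^k}{t+\dots+t^{k-1}}.
\end{equation}
Each such $t$ gives a translation-invariant SGM $\nu_t$. Summing $\mu_1$ over the $k+1$ neighbors of the root, we get
\begin{equation}\label{odds}
\frac{\nu_t(s(x^0)=1)}{\nu_t(s(x^0)=-1)}=\left(\frac{1+\theta t^k}{\theta+t^k}\right)^{k+1}=t^{k+1},
\end{equation}
so different values of $t$ give different measures.

Directly from its formula, $\psi$ is continuous and
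$$\psi(1)=\frac{k+1}{k-1}=\theta_c,\qquad \psi(t)>t,\qquad \psi(1/t)=\psi(t).$$
If $\theta>\theta_c$, then $\psi(1)<\theta<\psi(\theta)$. Hence $\psi(\tau)=\psi(1/\tau)=\theta$ for some $\tau\in(1,\theta)$, and we have proved

\begin{res}\label{r1}
The measure $\nu_1$ is a translation-invariant SGM for every $\theta\geq1$. If $\theta>\theta_c$, then $\nu_{1/\tau}$, $\nu_1$, $\nu_\tau$ are three distinct translation-invariant SGMs.
\end{res}

Together with the exchange of layers, this proves \cite[Theorem 2]{HRV} for all $\theta\neq\theta_c^{\pm1}$. The next two subsections settle the endpoints and the conjecture.

\subsection{Case: $1\leq\theta\leq\theta_c$. Uniqueness}

We use the symmetric function
$$g(q,r)=\frac{1+qr}{q+r}=r-\frac{r^2-1}{q+r},\qquad q,r>0.$$
For $r\geq1$ it is at most $r$ and nondecreasing in $q$. For $r>1$ it is strictly increasing in $q$.

\begin{lemma}\label{mono}
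The function $\psi$ is strictly increasing on $[1,\infty)$.
\end{lemma}

\begin{proof}
We have
$$\frac{2}{\psi(t)-1}=\sum_{j=1}^{k-1}\frac{t^j+t^{k-j}}{1+t^k}=\sum_{j=1}^{k-1}\frac1{g(t^j,t^{k-j})}.$$
Each term is strictly decreasing for $t>1$ and continuous at $t=1$.
\end{proof}

\begin{res}\label{r2}
If $1\leq\theta\leq\theta_c$, then in any solution of (\ref{rec}) each $z_x$ has four equal entries. Hence $\nu_1$ is the only SGM.
\end{res}

\begin{proof}
For a $2\times2$ matrix $z$ with positive entries, let $\rho(z)\geq1$ be the largest ratio of two entries in the same row or the same column. We claim that
\begin{equation}\label{contr}
\rho(AzB)\leq g(\rho(z),\theta).
\end{equation}
Each column of $zB$ is a positive combination of the columns of $z$, so the two ratios $q,1/q$ of its entries are at most $\rho(z)$. Multiplication by $A$ turns these ratios into $g(q,\theta)$ and $g(1/q,\theta)$, which are at most $g(\rho(z),\theta)$. The same argument applies to the rows of $Az$ and multiplication by $B$. This proves (\ref{contr}).

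For any solution of (\ref{rec}) it follows that
$$\rho(z_x)\leq\prod_{y\in S(x)}g(\rho(z_y),\theta)\leq\theta^k,\qquad x\neq x^0.$$
So we can write $\sup_{x\neq x^0}\rho(z_x)=t^k$ with $1\leq t<\infty$. The first inequality then gives $t\leq g(t^k,\theta)$, that is,
$$t^{k+1}-1\leq\theta(t^k-t).$$
If $t>1$, this says $\psi(t)\leq\theta\leq\psi(1)$, contrary to Lemma \ref{mono}. Hence $t=1$.
\end{proof}

\subsection{Case: $\theta>1$. The exact count}\label{count}

\begin{res}\label{r3}
If $\theta>1$ and $z_x\equiv z$ solves (\ref{rec}), then the two columns of $z$ are equal. For $\theta>\theta_c$, the only translation-invariant SGMs are $\nu_{1/\tau}$, $\nu_1$, $\nu_\tau$.
\end{res}

\begin{proof}
Let $e=(1,-1)^{\top}$, and let $d=ze=(d_1,d_2)^{\top}$ be the difference of the columns of $z$. Since $Be=(1-\theta)e$, the difference of the columns of $AzB$ is $(1-\theta)Ad$. By (\ref{rec}), $z$ is obtained from $AzB$ by applying one strictly increasing function $q\mapsto Cq^k$ to every entry. Thus $d$ and $(1-\theta)Ad$ have the same sign in each coordinate, and
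$$0\leq(1-\theta)\,d^{\top}Ad=(1-\theta)\left[(d_1+d_2)^2+(\theta-1)(d_1^2+d_2^2)\right].$$
As $\theta>1$, this forces $d=0$.

Consequently $z$ is a positive multiple of the matrix in (\ref{zt}), with $t$ satisfying (\ref{psi}). For $\theta>\theta_c$, Lemma \ref{mono} and the identity $\psi(1/t)=\psi(t)$ leave only $t=1/\tau,\,1,\,\tau$.
\end{proof}

Results \ref{r1}--\ref{r3} and the exchange of layers give the main theorem in its sharp form.

\begin{thm}\label{main}
Let $k\geq2$ and let $p$ be constant. Then the Hamiltonian (\ref{Ha}) has
\begin{itemize}
\item[1.] exactly one SGM if $\theta\in\left[\frac{k-1}{k+1},\frac{k+1}{k-1}\right]$;
\item[2.] exactly three translation-invariant SGMs, and so at least three SGMs, if $\theta\in\left(0,\frac{k-1}{k+1}\right)\cup\left(\frac{k+1}{k-1},\infty\right)$.
\end{itemize}
\end{thm}

\begin{rk}
The fixed-point system of \cite[Subsection 4.1]{HRV} is (\ref{rec}) for
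$$z_x\equiv\begin{pmatrix}1&u\\ v&w\end{pmatrix}.$$
The conjecture stated there after Theorem 2 is that every positive solution lies in one of the sets $\{u=1,\,v=w\}$, $\{v=1,\,u=w\}$, $\{w=1,\,u=v\}$. By Result \ref{r3}, every solution lies in the first set if $\theta>1$ and, after transposition, in the second if $\theta<1$. For $\theta=1$, Result \ref{r2} gives $u=v=w=1$. This proves the conjecture.
\end{rk}

\section{Interpretation of the results for inference}

For the three measures with $\theta>\theta_c$, it was noted in \cite[Subsection 5.1]{HRV} that the conditional law of the hidden spins on an edge does not depend on the observed spins there. Our classification extends this to every translation-invariant SGM with constant $p$. Indeed, the matrix $z$ has equal columns or equal rows, so (\ref{mun}) is a function of $s$ times a function of $\sigma$, and the two layers are independent. For example, for $\theta\geq1$ formula (\ref{odds}) gives
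$$\nu_t\bigl(s(x^0)=1\,\big|\,\sigma\bigr)=\frac{t^{k+1}}{1+t^{k+1}}\qquad\text{almost surely}.$$
The prediction depends on the phase, but not on the data. Thus, under a translation-invariant SGM, the observations can carry information about the hidden layer only if the emission term is nonconstant.

\end{document}
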